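# On the smallest error probability of universal classifiers that use only common substrings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two independent sequences of length $N$ are emitted by unknown stationary finite-alphabet sources with positive transitions and vanishing memory. A classifier has to decide whether the two sources coincide. Ziv introduced two families of classifiers that observe only the words occurring in both sequences. A fixed-length (FL) classifier observes the common words of one length, and a variable-length (VL) classifier observes those of many lengths. We study the smallest error probability in each family, for a fixed finite class of at least two sources, as $N\to\infty$.

For VL classifiers it is
$$\exp\{-(2H_{\min}+o(1))\,N/\ln N\},$$
where $H_{\min}$ is the smallest entropy rate in the class. Thus the error is never exponentially small, and its leading constant does not depend on the divergence between the sources. One explicit classifier, which needs no knowledge of the class, attains this value.

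If the class contains two different entropy rates, every FL classifier has error at least $\exp(-N^\theta)$ for some $\theta<1$. For a fair coin and a biased coin the optimal FL exponent is found exactly. It takes every value in $(0,1)$ as the bias varies.

**Index terms:** universal classification, common substrings, large deviations.

## 1 Introduction, notations and definitions

A classifier is given independent $N$-sequences $X$ and $Y$, with unknown laws $P$ and $Q$. It outputs $0$ for "$P=Q$" or $1$ for "$P\ne Q$". Wyner and Ziv [2] and Ziv [1] asked how large $N$ must be before this can be done reliably. Ziv [1] also compared classifiers that use common words of one length with those that use many lengths. Here we ask how small the error of such classifiers can be made.

Let $\mathbf A$ be an alphabet of $A\ge2$ letters, two of which are called $0$ and $1$. The length of a word $w$ is $|w|$, and $P(w)=P(X_1^{|w|}=w)$. An *$m$-window* of a sequence is a substring of length $m$ together with its position. For $C\subset\mathbf A^m$, let $\bar C$ be its complement, and let $\nu_C(x)$ be the number of $m$-windows of $x$ that lie in $C$. Logarithms are natural, and $H=H(P)$ is the entropy rate. The letter $c$ denotes positive constants that do not depend on $N$.

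Fix $\delta>0$, $\beta>1$ and $k_0\ge1$. Following [1], let $M$ be the class of stationary measures $P$ on $\mathbf A^{\mathbb Z}$ with two properties.

**A) Positive transitions.** Given all the other coordinates, $X_1$ takes each value with probability at least $\delta$.

**B) Vanishing memory.** For $F\in\sigma(X_{-\infty}^0)$ and $G\in\sigma(X_{k_0}^\infty)$,
$$\beta^{-1}P(F)P(G)\le P(F\cap G)\le\beta P(F)P(G).$$

The third condition of [1] is not needed. Every Markov source with positive transition probabilities belongs to such a class.

Three consequences will be used. By A), for every event $F$ of positive probability that is determined by the coordinates outside $[1,|w|]$,
$$\delta^{|w|}\le P(X_1^{|w|}=w\mid F)\le(1-\delta)^{|w|}.\tag{1}$$
In particular $H>0$.

Next, apply (1) to the first $k_0-1$ letters of a word $v$ and B) to the remaining letters. With $B=\beta\delta^{-k_0}$, this gives
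$$B^{-1}P(u)P(v)\le P(uv)\le BP(u)P(v).\tag{2}$$
By summation, the same bounds hold for events determined by two disjoint intervals.

Finally, B) makes the tail $\sigma$-fields trivial, so $P$ is mixing in the ergodic-theoretic sense [4, Section 2.5]. Bradley [3] proved that a stationary sequence which is mixing in that sense and satisfies B) is $\psi$-mixing. That is, there are numbers $\psi(g)\to0$, depending on $P$, such that
$$|P(F\cap G)-P(F)P(G)|\le\psi(g)P(F)P(G)\tag{3}$$
whenever $G$ is determined by coordinates separated from those of $F$ by a gap of $g$ letters.

## 2 The fidelity criterion and the two families of classifiers

For a classifier $f$, write
$$e_0(P)=(P\times P)(f=1),\qquad e_1(P,Q)=(P\times Q)(f=0).$$
Let $D_{KL}(Q\|P)=\liminf_n n^{-1}KL(Q^n\|P^n)$. Fix a finite class $\hat M\subset M$ and a fidelity criterion $\Delta>0$. We assume throughout that some pair in $\hat M$ has $D_{KL}(Q\|P)\ge\Delta$. The classification error is
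$$\lambda_N(f)=\max\Big\{\max_{P\in\hat M}e_0(P),\ \max_{P,Q\in\hat M:\ D_{KL}(Q\|P)\ge\Delta}e_1(P,Q)\Big\}.$$
Taking the union of the error events, as in [1], changes it by a factor of at most $|\hat M|$.

Let $S=S(X,Y)$ be the set of nonempty words that occur in both sequences, and let $S_\ell=S\cap\mathbf A^\ell$.

- A **VL classifier** is any function of $S$.
- An **FL classifier** is any function of $S_\ell$, for one value of $\ell$.

In both cases the classifier may also use the position of the first occurrence, in $X$ and in $Y$, of each word that it observes. The function and the length $\ell$ may depend on $N$ and on $\hat M$. These families contain those defined in [1, Section 2]. Let $\lambda_N^{VL}$ and $\lambda_N^{FL}$ be the minima of $\lambda_N(f)$ over the two families.

It is shown below that
$$-\ln\lambda_N^{VL}\sim\frac{2H_{\min}N}{\ln N},\qquad H_{\min}=\min_{P\in\hat M}H(P).$$
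If $\hat M$ contains two different entropy rates, then $-\ln\lambda_N^{FL}\le N^\theta$ for some $\theta<1$ and all large $N$. The sources are fixed as $N$ grows, and no uniformity over $M$ is claimed.

The error bounds stated in [1, Eqs. (12), (18)] are exponential in $N$ for both types of classifier, and so do not separate them. Our converse shows that no member of either family has an exponentially small error. The particular statistics in [1, Section 3] also average over the blocks of one sequence, counted with multiplicity. They are therefore not literally members of the two families, and we make no claim about them.

The closest other work is that of Jacquet, Milioris and Szpankowski [5]. For Markov sources, they show that $E|S|$ is linear in $N$ if the sources coincide and is $O(N^\kappa)$, with $\kappa<1$, if they differ. They propose to classify by $|S|$. Our VL classifier follows that idea, but counts only a prefix-free set of words. The theorems of [5] concern expectations rather than error probabilities. Cross parsing [6] is a different use of variable-length matches.

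The constant $2$ comes from an extremal problem: how likely is it that all windows of $X$ avoid a set $C$ while all windows of $Y$ lie in $C$? Our upper bound uses a decomposition at the first occurrence, in the manner of Guibas and Odlyzko [7]. The matching construction uses markers, as in the synchronizing codes of Gilbert [8]. Zakharov [9] proves a sharp inequality for the related problem of two sets of words with no suffix–prefix overlap. As a by-product we obtain the lower tail of the longest common substring below $\ln N/H$. Its typical length goes back to Arratia and Waterman [10]; see [11] for mixing sources.

## 3 Statement of results

We begin with the converse. It applies to each source separately.

**Theorem 1.** *Let $P,P_1,Q_1\in M$ with $P_1\ne Q_1$, and let $\epsilon>0$. There is $\theta<1$ such that, for all large $N$, every VL classifier satisfies*
$$e_0(P)\ge\exp\Big\{-(2H(P)+\epsilon)\frac N{\ln N}\Big\}\qquad\text{or}\qquad e_1(P_1,Q_1)\ge\exp(-N^\theta).$$

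The proof has two parts. First, a short prefix can hide a small set of common words. Second, two sequences from the same source have a small set of common words with probability about $\exp(-2HN/\ln N)$ or more.

### Preliminaries

**Lemma 1.** *For $P\in M$, $C\subset\mathbf A^m$ and $t>0$,*
$$P(\nu_C(X)\ge t)\le m\big(eBNP(C)/t\big)^{t/m}.$$

*Proof.* We may assume that the base of the power is at most $1$. Split the windows into $m$ families, each consisting of at most $N/m$ disjoint blocks. If $\nu_C\ge t$, some family has $j=\lceil t/m\rceil$ blocks in $C$. By (2), any $j$ specified blocks of a family all lie in $C$ with probability at most $(BP(C))^j$. There are at most $(eN/(mj))^j$ choices of these blocks in each family. ∎

Call $w$ *$\epsilon$-atypical* if $\big|\ln P(w)+H|w|\big|>\epsilon|w|$, and *$\epsilon$-typical* otherwise.

**Lemma 2.** *Let $P,Q\in M$.*

*(a) For each $\epsilon>0$, the $\epsilon$-atypical words of length $n$ have total probability at most $e^{-cn}$ for large $n$.*

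*(b) If $P\ne Q$, there are sets $C_n\subset\mathbf A^n$ with $P(C_n)+Q(\bar C_n)\le e^{-cn}$ for large $n$.*

*Proof.* Cut an $n$-sequence into blocks of a fixed length $m$. Suppose that $C\subset\mathbf A^m$ has $P(C)\le\eta/(2eB)$. By the union bound just used, the probability that a fraction $\eta$ or more of the blocks lie in $C$ is at most $2^{-\eta\lfloor n/m\rfloor}$.

For (a), let $C$ consist of the $\eta$-atypical words. This is allowed for large $m$ by the Shannon–McMillan theorem. If less than a fraction $\eta$ of the blocks of $w$ lie in $C$, then (1) and (2) give
$$|\ln P(w)+nH|\le n\big(\eta+\eta\ln(1/\delta)+m^{-1}\ln B\big)+O(m).$$
Take $\eta$ small and then $m$ large.

For (b), distinct ergodic measures are mutually singular. So for large $m$ there is a set $C$ with $P(C),Q(\bar C)\le1/(4eB)$. Let $C_n$ consist of the sequences that have a majority of their blocks in $C$. ∎

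Write $\|S\|=\sum_{w\in S}|w|$, and likewise for $S_\ell$.

**Lemma 3.** *The following hold for all large $N$.*

*(a) If $P\ne Q$, then $E\|S\|\le N^{1-c}$.*

*(b) If $P=Q$ and $0<\epsilon<1$, then $E\|S_\ell\|\le N^{1-c}$ for all $\ell$ with $|\ell H/\ln N-1|\ge\epsilon$.*

*Proof.* Words of length at most $\ln N/(2\ln A)$ contribute $O(\sqrt N\ln N)$. Consider a larger length $\ell$.

In (a), Lemma 2(b) gives $E|S_\ell|\le NP(C_\ell)+NQ(\bar C_\ell)\le Ne^{-c\ell}$. Multiply by $\ell$ and sum.

In (b), put $\eta=\epsilon H/3$. The $\eta$-atypical words contribute at most $Ne^{-c\ell}$ to $E|S_\ell|$. The others contribute at most $\min\{e^{(H+\eta)\ell},N^2e^{-(H-\eta)\ell}\}$. Use the first bound when $\ell H\le(1-\epsilon)\ln N$, and the second when $\ell H\ge(1+\epsilon)\ln N$. ∎

### Hiding the common words

**Lemma 4.** *Let $N$ be large, and let $K$ be an integer with $\ln^3N\le K\le N/10$. Put $\pi(P,Q)=(P\times Q)(\|S\|\le K)$. Every VL classifier has at least one of the following properties:*

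1. *$e_0(P)\ge\delta^{14K}\pi(P,P)$ for all $P\in M$;*
2. *$e_1(P,Q)\ge\delta^{14K}\pi(P,Q)$ for all $P,Q\in M$.*

*The same holds for FL classifiers with $\ell\le\ln^2N$, if $S$ is replaced by $S_\ell$ in the definition of $\pi$.*

*Proof.* Let $\Gamma$ be the set of pairs of $(N-7K)$-sequences with $\|S\|\le K$. Deleting initial letters can only shrink $S$, so $(P\times Q)(\Gamma)\ge\pi(P,Q)$. An *extension* of a pair is obtained by placing $7K$ letters in front of each sequence. By (1), each extension has conditional probability at least $\delta^{14K}$.

If every pair in $\Gamma$ has an extension with $f=1$, then property 1 holds. If every pair has an extension with $f=0$, then property 2 holds. Otherwise there are $(x,y),(x',y')\in\Gamma$ such that $f=0$ on all extensions of the first and $f=1$ on all extensions of the second. We show that this is impossible.

Consider the words $0^k1v1$ with $v\in\{0,1\}^{k-1}$. Two occurrences of such a word cannot overlap, because $0^k$ occurs only at its beginning and it ends in $1$. Take $k=O(\ln N)$ with $2^{k-1}>4N$. Then one such word $\mu$ occurs in none of $0x,1y,0x',1y'$.

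Call the first $K+2|\mu|+2$ letters of $\mu0x$, $\mu1y$, $\mu0x'$ and $\mu1y'$ the four *heads*. Let $W$ be the concatenation of arbitrary padding, all the words of $S(x,y)\cup S(x',y')$, the four heads, and finally $\mu$. Without the padding its length is at most $6K+9|\mu|+8$, so we can arrange that $|W|=7K-1$.

We claim that every common word $z$ of $W0x$ and $W1y$ occurs in $W$. Suppose not, and fix an occurrence of $z$ in each sequence. Both occurrences end to the right of $W$. In each sequence, the last copy of $\mu$ is the one that ends $W$. If $z$ contained $\mu$, both occurrences would cover that copy. The last $\mu$ in $z$ would then be followed both by $0$ and by $1$, which is impossible.

Hence the occurrences lie in $\mu0x$ and $\mu1y$. Removing the first $|\mu|+1$ letters of $z$ leaves a common word of $x$ and $y$, or nothing. Therefore $|z|\le K+|\mu|+1$. It follows that either $z\in S(x,y)$ or one of its occurrences lies in a head. In both cases $z$ occurs in $W$, which proves the claim.

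The same argument applies to $W0x'$ and $W1y'$. So for both extended pairs the common words are exactly the words of $W$, and their first occurrences lie in $W$. The classifier gives the same answer on both pairs, a contradiction.

For an FL classifier, use $S_\ell$ and $\mu=0^\ell$ in the construction. Every $\ell$-window of $W0x$ lies in $W$, in $x$, or in the corresponding head, and likewise for the other three sequences. So again all common $\ell$-words occur in $W$. ∎

### Construction of sequences with no long common word

**Lemma 5.** *Let $P\in M$, $\epsilon>0$, $\ell\to\infty$ and $\ell=O(\ln N)$. For large $N$ there are sets $G,G'\subset\mathbf A^N$, each of probability at least $\exp\{-(1+\epsilon)N/\ell\}$, with the following properties:*

- *$S_\ell(x,y)=\emptyset$ for all $x\in G$ and $y\in G'$;*
- *each $x\in G$ contains at most $e^{(H+\epsilon)\ell}$ distinct words of any given length not exceeding $\ell$.*

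*Proof.* **Markers.** Put $n=\ell-\lceil\sqrt\ell\rceil$, and let $k$ be the largest integer with $P(0^k1)\ge1/n$. By (1), $k$ is of order $\ln n$ and $P(0^k1)\le1/(\delta n)$. Each word $0^k1v$ with $v\in\mathbf A^k$ has probability $o(1/n)$. We can therefore choose a set $U$ of these words with $nP(U)\to1$. Call its members *markers*. Their length $r=2k+1$ satisfies $n+r\le\ell$ for large $N$.

Two occurrences of $0^k1$ cannot overlap. By (2), markers start at $j$ specified distinct positions with probability at most $(B/(\delta n))^j$. If these positions are more than $\sqrt n$ apart, then by (3) the probability is $(1+o(1))n^{-j}$, uniformly.

Hence the joint factorial moments of the marker counts in disjoint intervals, on the scale $n$, converge to those of independent Poisson variables. The starting positions divided by $n$ thus converge in law to a Poisson process of rate one.

Fix an integer $T\ge2$, and consider segments of length $Tn$.

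**Segments without markers.** A segment has *type 0* if

- it contains no marker;
- $0^{\lfloor k/2\rfloor}$ occurs neither in its first nor in its last $r$ letters;
- each of its words with $|w|\le\ell$ has $P(w)\ge\exp(-H|w|-\epsilon\ell/3)$.

The second condition fails with probability at most $2r(1-\delta)^{\lfloor k/2\rfloor}\to0$. The third is automatic when $|w|\le\epsilon\ell/(3\ln(1/\delta))$. For longer words, it fails with total probability at most $T\ell^2e^{-c\ell}\to0$, by Lemma 2(a). So the probability of type 0 tends to $e^{-T}$.

A concatenation of type 0 segments has no marker, since a marker across a boundary would violate the second condition. A word of length at most $\ell$ meets at most two segments. By (2), its probability is at least $e^{-(H+\epsilon)\ell}$ for large $N$. This bounds the number of such words of each length.

**Segments with frequent markers.** A segment has *type 1* if the scaled starting positions $t_1<\dots<t_j$ of its markers satisfy
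$$t_1<\tfrac12,\qquad t_{i+1}-t_i<1,\qquad t_j>T-\tfrac12.$$
In a concatenation of such segments, every $\ell$-window contains a whole marker.

Ordered Poisson configurations in $[0,T]$ have density $e^{-T}$. The total volume of the admissible configurations is
$$\sum_{j\ge1}\Pr\big(\xi_1<\tfrac12,\ T-\tfrac12<\xi_1+\dots+\xi_j<T\big),$$
where the $\xi_i$ are independent and uniform on $(0,1)$. Given the preceding terms, the first partial sum that exceeds $T-\frac12$ is less than $T$ with probability at least $\frac12$. So the volume is at least $\frac14$. For large $N$, type 1 therefore has probability at least $e^{-T}/5$.

Let $G$ and $G'$ consist of the first $N$ letters of concatenations of segments of type 0 and of type 1, respectively. By (2), each has probability at least
$$\big(e^{-T}/(5B)\big)^{\lceil N/(Tn)\rceil}.$$
Choose $T>\ln(5B)/\epsilon$. ∎

**Proof of Theorem 1.** Apply Lemma 5 with a small $\eta>0$ in place of $\epsilon$, and with $\ell=\lfloor\ln N/(H+2\eta)\rfloor$. On $G\times G'$, all common words are shorter than $\ell$, and
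$$\|S\|\le\ell^2N^{(H+\eta)/(H+2\eta)}.$$
Take $K=\lceil N^{\theta_0}\rceil$, where $\theta_0<1$ exceeds both this exponent and the exponent in Lemma 3(a) for $(P_1,Q_1)$. Then
$$\pi(P,P)\ge\exp\{-2(1+\eta)N/\ell\},\qquad \pi(P_1,Q_1)\ge\tfrac12.$$
Lemma 4 gives the theorem, for small enough $\eta$ and any $\theta\in(\theta_0,1)$. ∎

### Fixed-length (FL) universal classifiers

**Theorem 2.** *If $\hat M$ contains two sources with different entropy rates, there is $\theta<1$ such that $\lambda_N^{FL}\ge\exp(-N^\theta)$ for all large $N$.*

*Proof.* If $\ell>\ln^2N$, then under every pair of sources $S_\ell$ is empty with probability at least $1-N^2(1-\delta)^\ell$. The error is then at least $\frac12$.

Let $\ell\le\ln^2N$. For a small fixed $\epsilon$, every $\ell$ satisfies the hypothesis of Lemma 3(b) for at least one of the two sources. Call that source $P$. Take a pair $(P_1,Q_1)$ in $\hat M$ with divergence at least $\Delta$. By Lemma 3, there is $\theta_0<1$, independent of $\ell$, such that $K=\lceil N^{\theta_0}\rceil$ gives $\pi(P,P),\pi(P_1,Q_1)\ge\frac12$. Now apply Lemma 4. ∎

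The next example shows that the form of this bound is right, and that $\theta$ can be anywhere in $(0,1)$.

Let $P_p$ be the binary memoryless source that emits $1$ with probability $p$. Let $h$ be the binary entropy function, and put
$$u(z)=-z\ln p-(1-z)\ln(1-p).$$
For $0<p<\frac12$, the function $2u-h$ increases on $[p,\frac12]$ from below $\ln2$ to above $\ln2$. Let $z\in(p,\frac12)$ be the solution of $2u(z)=h(z)+\ln2$, and define
$$\theta(p)=\frac{h(z)}{u(z)}=\frac{2h(z)}{h(z)+\ln2}.$$
Since $z\ln(1/p)\le\ln2$, we have $\theta(p)\to0$ as $p\to0$. Also $\theta(p)\to1$ as $p\to\frac12$. By continuity, every value in $(0,1)$ occurs.

**Theorem 3.** *For $0<p<\frac12$ and $\hat M=\{P_{1/2},P_p\}$,*
$$\lambda_N^{FL}=\exp\big(-N^{\theta(p)+o(1)}\big).$$

*Proof.* Write $\theta=\theta(p)$ and $L=\lfloor\ln N/u(z)\rfloor$. Let $C$ be the set of $L$-words with at most $zL$ ones. The definition of $z$ and the binomial tail bounds give
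$$N^22^{-L}\asymp N^\theta,\qquad |C|\le N^\theta,\qquad P_p(\bar C)=O(N^{\theta-1}).\tag{4}$$

**Converse.** Lengths $\ell>\ln^2N$ are handled as in Theorem 2.

For $\ell\le L$, a $P_p$-sequence contains on average at most $|C|+NP_p(\bar C)+L=O(N^\theta)$ distinct $\ell$-words. So $E|S_\ell|=O(N^\theta)$ whenever one of the two sources is $P_p$.

For $\ell\ge L$, we have $E|S_\ell|\le N^22^{-\ell}=O(N^\theta)$ whenever one of the two sources is $P_{1/2}$.

In either range, this covers one equal pair and both unequal pairs. Apply Lemma 4 with $K=\lceil N^\theta\ln^3N\rceil$.

**Direct part.** Fix $0<\epsilon<\min\{\theta,(1-\theta)/2\}$. Output $0$ if and only if $|S_L|\ge t$, where $t=N^{\theta-\epsilon}$. There are three cases.

*The sources differ.* By (4) and Lemma 1, the $P_p$-sequence has at most $2N^{\theta+\epsilon}$ distinct $L$-words, except with probability $\exp(-N^\theta)$. The expected number of windows of the other sequence that lie among these words is then $O(N^{2\theta-1+\epsilon})=o(t)$. By Lemma 1, there are $t$ such windows with probability at most $Le^{-t/L}$.

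*Both sources are $P_{1/2}$.* Cut the sequences into disjoint $L$-blocks. Each block of $X$ is new with conditional probability at least $\frac12$. So $X$ has at least $N/(4L)$ distinct blocks, except with probability $\exp(-N^{1-o(1)})$. Until $t$ of these have been matched, each block of $Y$ matches a new one with conditional probability at least $(N/(4L)-t)2^{-L}=N^{\theta-1-o(1)}$. The Chernoff bound gives an error of at most $\exp(-N^{\theta-o(1)})$.

*Both sources are $P_p$.* Take $z'<z$ close to $z$. The words with at most $z'L$ ones form a set of size $J\ge3t$, and each has probability at least $N^{c-1}$. The probability that a third or more of them are absent from a given sequence is at most
$$2^J\exp\big(-\lfloor N/L\rfloor JN^{c-1}/3\big)\le e^{-J}.$$
If this happens for neither sequence, then $|S_L|\ge J/3\ge t$.

In all cases the error is at most $\exp(-N^{\theta-\epsilon-o(1)})$. Let $\epsilon\to0$. ∎

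### A variable-length (VL) universal classifier

A set of words is *prefix-free* if no member is a prefix of another. Let $\Lambda(X,Y)$ be the largest size of a prefix-free set of common words whose lengths lie between $\sqrt{\ln N}$ and $\ln^2N$. Define
$$f^*(X,Y)=0\quad\text{if and only if}\quad\Lambda(X,Y)\ge\frac N{\sqrt{\ln N}}.$$
This classifier has the form considered in [1, Section 2], and it uses no parameter of the sources.

**Theorem 4.** *For every $P\in M$, the classifier $f^*$ satisfies*
$$e_0(P)\le\exp\Big\{-(2H(P)-o(1))\frac N{\ln N}\Big\}.$$
*For all distinct $P,Q\in M$, there is $c>0$ such that $e_1(P,Q)\le\exp(-cN/\sqrt{\ln N})$ for large $N$.*

The main step shows that the marker construction of Lemma 5 cannot be improved, even if a small fraction of the windows may be exceptional.

**Lemma 6.** *Let $P\in M$, $m\to\infty$, $m=O(\ln N)$ and $0<\zeta\to0$. Uniformly over $C\subset\mathbf A^m$,*
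$$P(\nu_C(X)\le\zeta N)\;P(\nu_{\bar C}(Y)\le\zeta N)\le\exp\{-(2-o(1))N/m\}.$$

*Proof.* **Reduction to two decay rates.** Put $\kappa=\min\{\zeta^{-1/2},m\}$, so that $\kappa\to\infty$. Define
$$a_n=E\exp\{-\kappa\,\nu_C(X_1^n)/m\},\qquad b_n=E\exp\{-\kappa\,\nu_{\bar C}(X_1^n)/m\}.$$
Fewer than $m$ windows cross any cut. Hence (2) gives
$$B^{-1}e^{-\kappa}a_sa_t\le a_{s+t}\le Ba_sa_t,$$
and likewise for $b$. By Fekete's lemma there are $\rho,\gamma\ge0$ such that, for all $n$,
$$B^{-1}\le a_ne^{\rho n}\le Be^\kappa,\qquad B^{-1}\le b_ne^{\gamma n}\le Be^\kappa.\tag{5}$$
By Markov's inequality, the product in the lemma is at most
$$B^2\exp\{2\kappa+2\kappa\zeta N/m-(\rho+\gamma)N\}.$$
Since $\kappa\zeta\to0$ and $\kappa=o(N/m)$, it suffices to prove that $\liminf m(\rho+\gamma)\ge2$ for every sequence of sets $C$.

**An inequality between $a$ and $b$.** Inspect each window independently with probability $1-e^{-\kappa/m}$. For an interval $I$, define two events:

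- $\mathcal E(I)$: no inspected window contained in $I$ lies in $C$;
- $\mathcal F(I)$: every inspected window contained in $I$ lies in $C$.

Their probabilities are $a_{|I|}$ and $b_{|I|}$. Disjoint intervals involve independent inspections, so (3) also applies to events of this kind.

Put $g=\lceil\sqrt m\rceil$, $r=\lceil m/\sqrt\kappa\rceil$ and $J=g+m+r$. Let $n\ge0$, $t\ge J$ and $I=[n+g+1,n+g+t]$. Let $\mathcal F^*$ be the event that $\mathcal F(I)$ holds and at least one of the first $r$ windows of $I$ is inspected. Then
$$\Pr(\mathcal F^*)=b_t-e^{-\kappa r/m}b_{t-r}.$$

Suppose that both $\mathcal E([1,n])$ and $\mathcal F^*$ occur. Then the first inspected window of $X_1^\infty$ that lies in $C$ ends at $n+s$ for some $1\le s\le J$. For a given $s$, this event has probability $a_{n+s-1}-a_{n+s}$ and is determined by $[1,n+s]$. In addition, $\mathcal F([n+s+g+1,n+g+t])$ occurs. Applying (3) on both sides, with $\psi=\psi(g)$, we obtain
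$$(1-\psi)\,a_n\big(b_t-e^{-\kappa r/m}b_{t-r}\big)\le(1+\psi)\sum_{s=1}^J(a_{n+s-1}-a_{n+s})\,b_{t-s}.\tag{6}$$

**Passage to the rates.** Keep $N$ fixed. Multiply (6) by $e^{\rho n+\gamma t}$, and sum over $0\le n<R$ and $J\le t<J+R$. By (5), the sum $\sum_n a_ne^{\rho n}$ is of order $R$. Replacing $a_n$ by $a_{n+s}$ multiplies this sum by $e^{-\rho s}$, up to an error bounded in $R$. The corresponding statements hold for $b$. Divide by the product of the two sums and let $R\to\infty$. This gives
$$(1-\psi)\big(1-e^{(\gamma-\kappa/m)r}\big)\le(1+\psi)(e^\rho-1)\sum_{s=1}^Je^{(\gamma-\rho)s}.\tag{7}$$

Suppose that, along a subsequence, $m\rho\to\rho_0$ and $m\gamma\to\gamma_0$ with $\rho_0+\gamma_0<2$. We have $\psi\to0$, $r/m\to0$, $\kappa r/m\to\infty$ and $J/m\to1$. With $d=\gamma_0-\rho_0$, the limit of (7) is
$$1\le\rho_0\int_0^1e^{ds}\,\mathrm ds.$$
If $d=0$, this says that $\rho_0=\gamma_0\ge1$. If $d\ne0$, it gives
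$$\rho_0+\gamma_0=2\rho_0+d\ge\frac{2d}{e^d-1}+d=d\coth\frac d2\ge2.$$
Both cases contradict $\rho_0+\gamma_0<2$. ∎

**Proof of Theorem 4.** *Distinct sources.* Put $m=\lfloor\ln N/(2\ln A)\rfloor$, and take $C_m$ from Lemma 2(b). At most $\sqrt N$ words are shorter than $m$. The members of a prefix-free set of common words start at distinct positions in $X$, and also at distinct positions in $Y$. Sorting them by their first $m$ letters gives
$$\Lambda\le\sqrt N+\nu_{C_m}(X)+\nu_{\bar C_m}(Y).$$
If $f^*=0$, one of the last two terms is at least $t=N/(3\sqrt{\ln N})$. By Lemma 1, this has probability at most
$$2m\big(3eB\sqrt{\ln N}\,e^{-cm}\big)^{t/m}\le e^{-ct/2}.$$

*Equal sources.* We would like to apply Lemma 6 and take a union bound over $C$. For this, $C$ must be described by $o(N/\ln N)$ bits. We therefore work with a coarse dictionary, and show that its words usually have many extensions in both sequences.

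For $0<q<1$, let $\mathcal T(q)$ be the set of words of probability at most $q$ all of whose proper prefixes have probability greater than $q$. This is a Tunstall dictionary [12]. It is prefix-free and has total probability one. By (1), its words have probabilities in $(\delta q,q]$ and lengths of order $\ln(1/q)$. In particular $|\mathcal T(q)|\le1/(\delta q)$.

Fix $0<\epsilon<H$, and put
$$\mathcal D=\mathcal T\Big(\frac{\ln^2N}N\Big),\qquad \mathcal V=\mathcal T\big((\ln N)^{-7/4}\big),\qquad m=\Big\lceil\frac{\ln N}{H-\epsilon}\Big\rceil,\qquad \zeta=(\ln\ln N)^{-1/2}.$$
Call $w\in\mathcal D$ *rich in $X$* if
$$\sum_{v\in\mathcal V:\ wv\text{ occurs in }X}P(v)\ge\tfrac23,$$
and *poor in $X$* otherwise. For $E\subset\mathcal D$, let $[E]$ be the set of $m$-words that have a prefix in $E$. Let $O=\mathbf A^m\setminus[\mathcal D]$. Call an event *negligible* if its probability is at most $\exp(-KN/\ln N)$ for every fixed $K$ and all large $N$.

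**Step 1.** *Outside a negligible event, the words that are poor in $X$ have at most $\zeta N$ occurrences in $X$ altogether.*

Fix $Z\subset\mathcal D\times\mathcal V$, and let
$$\mathcal D_Z=\Big\{w\in\mathcal D:\ \sum_{v:(w,v)\in Z}P(v)>\tfrac13\Big\}.$$
We bound the probability that words of $\mathcal D_Z$ occur more than $\zeta N$ times, while no $wv$ with $(w,v)\in Z$ occurs.

Words of $\mathcal D$ that end at the same position are suffixes of one another, and their probabilities agree within a factor $1/\delta$. By (1), there are at most $c_0=c_0(\delta)$ of them.

Let $k=O(\ln\ln N)$ be the largest length in $\mathcal V$. Scan $X$ from left to right. Whenever a word of $\mathcal D_Z$ ends, begin a trial consisting of the next $k$ letters, unless a trial is already in progress. Given the past, each trial completes some $wv$ with $(w,v)\in Z$ with probability at least $1/(3B)$, by (2). On the event in question, at least $\zeta N/(c_0k)-1$ trials are completed within $X$, and all of them fail. Its probability is therefore at most $\exp(-c\zeta N/k)$.

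The number of choices of $Z$ is
$$2^{|\mathcal D||\mathcal V|}=\exp\{O(N(\ln N)^{-1/4})\},$$
and $N(\ln N)^{-1/4}=o(\zeta N/k)$. A union bound proves the claim, since $Z$ may be taken to be the set of pairs for which $wv$ is absent from $X$.

**Step 2.** *Outside a negligible event, $\nu_{[E]\cup O}(X)\le\zeta N$ for every $E\subset\mathcal D$ with $|E|\le3N(\ln N)^{-9/4}$.*

Each word in $O$ has probability greater than $1/N\ge e^{-(H-\epsilon)m}$. So $P(O)\le e^{-cm}$ by Lemma 2(a). Hence $P([E]\cup O)\le4(\ln N)^{-1/4}$ for large $N$. Lemma 1 and a union bound over $E$ bound the exceptional probability by
$$2^{|\mathcal D|}\,m\Big(\frac{4eB}{\zeta(\ln N)^{1/4}}\Big)^{\zeta N/m}.$$
This is negligible, because $|\mathcal D|=O(N/\ln^2N)$ and $\zeta\ln\ln N\to\infty$.

**Step 3.** Suppose that $f^*=1$, and that the conclusions of Steps 1 and 2 hold for both $X$ and $Y$. Let $R_X$ and $R_Y$ be the sets of rich words, and put $E=R_X\cap R_Y$.

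For $w\in E$, the words $v\in\mathcal V$ for which $wv$ is common have total probability at least $\frac13$. So there are at least $\frac13(\ln N)^{7/4}$ of them. All the resulting words $wv$, for $w\in E$, form a prefix-free set, and their lengths are of order $\ln N$. Thus
$$\tfrac13|E|(\ln N)^{7/4}\le\Lambda<N/\sqrt{\ln N},$$
and Step 2 applies to $E$.

Let $C=[R_Y]$. A window of $X$ that lies in $C$ begins with a word of $E$ or with a word that is poor in $X$. A window of $Y$ that lies outside $C$ belongs to $O$ or begins with a word that is poor in $Y$. Therefore
$$\nu_C(X)\le2\zeta N,\qquad\nu_{\bar C}(Y)\le2\zeta N.$$
There are at most $2^{|\mathcal D|}=e^{o(N/m)}$ possible sets $C$. By independence, Lemma 6 and a union bound,
$$e_0(P)\le\exp\{-(2-o(1))N/m\}.$$
Letting $\epsilon\to0$ completes the proof. ∎

Theorems 1 and 4 together give the optimal VL error.

**Corollary 1.** *For every finite $\hat M\subset M$, and every $\Delta>0$ such that some pair in $\hat M$ has divergence at least $\Delta$,*
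$$\lambda_N^{VL}=\exp\Big\{-(2H_{\min}+o(1))\frac N{\ln N}\Big\},$$
*and $f^*$ attains this value.*

Lemmas 5 and 6 also determine the probability that the longest common substring is unusually short. The constant is the same for all sources.

**Corollary 2.** *Let $X$ and $Y$ be independent with law $P\in M$. If $\ell\to\infty$ and $\limsup\ell H(P)/\ln N<1$, then*
$$\Pr(S_\ell=\emptyset)=\exp\{-(2+o(1))N/\ell\}.$$

*Proof.* The lower bound follows from Lemma 5. For the upper bound, choose $\eta$ so that there are at most $N^{1-c}$ words of length $\ell$ that are $\eta$-typical. By Lemmas 1 and 2(a), $Y$ has at most $N/\sqrt\ell$ atypical windows, except with probability $\exp(-cN/\sqrt\ell)$.

Let $C$ be the set of typical $\ell$-words that occur in $Y$. If $S_\ell=\emptyset$ and the exceptional event does not occur, then $\nu_C(X)=0$ and $\nu_{\bar C}(Y)\le N/\sqrt\ell$. Apply Lemma 6 and a union bound over the at most $2^{N^{1-c}}$ choices of $C$. ∎

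A classifier that observes the whole of $X$ and $Y$ can identify both sources in $\hat M$ with error $e^{-cN}$, by applying Lemma 2(b) to each pair. For the two coins of Theorem 3 there are thus three different scales. The negative logarithm of the optimal error is $N^{\theta(p)+o(1)}$ for FL classifiers, $(2h(p)+o(1))N/\ln N$ for VL classifiers, and of order $N$ for unrestricted classifiers.
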